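# A Short Proof of the Approximation Guarantees for Observer-Aware MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Miura, Buffet and Zilberstein showed that value iteration on a belief grid of resolution $K$ (Grid-VI) converges for Observer-Aware Markov Decision Processes (OAMDPs), with or without discounting. With discount $\gamma$, its limit is within $L/((1-\gamma)K)$ of an $L$-Lipschitz optimal value function. They also showed that a trial-based variant (Grid-RTDP) converges at relevant states. Their proof imports three separate convergence theorems. We replace all three by one comparison lemma, proved by inspecting a single grid state. The error bound then takes two inequalities.

## 1 INTRODUCTION

A robot that turns early toward the shelf it needs tells a nearby worker where it is going. OAMDPs [Miura and Zilberstein, 2021] model such behavior by letting rewards depend on an observer's belief about the agent. Since beliefs form a continuum, Miura et al. [2024], henceforth MBZ, store values on a finite grid and interpolate between them.

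The main result of MBZ, stated in their Propositions 4–7, is that this approach is sound. Grid-VI converges to a unique fixpoint, the discounted fixpoint has error at most $L/((1-\gamma)K)$, and Grid-RTDP finds the undiscounted fixpoint at relevant states. Their proof rests on the contraction theorem for interpolated value iteration [Gordon, 1995], the theory of stochastic shortest paths [Bertsekas and Tsitsiklis, 1991], and the convergence theorem for real-time dynamic programming (RTDP) [Barto et al., 1995]. The last of these relies in turn on the theory of asynchronous dynamic programming.

This paper proves the whole result, with the same hypotheses and constant, without these theorems. A comparison lemma (Lemma 2) shows that the lower limit of the computed values cannot fall below their upper limit. This gives convergence of Grid-VI in both settings at once (Proposition 2) and convergence of Grid-RTDP (Proposition 4). The error bound is Proposition 3.

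The simplification concerns the result as a whole. For the discounted error bound in isolation, the known argument is already only a few lines long. We condense it, but claim no new idea there.

## 2 BACKGROUND AND NOTATION

### 2.1 OBSERVER-AWARE MDPS AND SSPS

Let $S$, $A$ and $\Theta$ be finite sets of states, actions and types, and let $\Delta$ be the simplex of beliefs over $\Theta$. Taking action $a$ at state $s$ and belief $b$ costs $C(s,a,b)$. The state then becomes $s'$ with probability $T(s,a,s')$, and the belief becomes its Bayesian update $b^{s,a,s'}\in\Delta$. The form of the update plays no role below. The process stops on a goal set $G\subseteq S$, where all values are zero.

We treat the two settings of MBZ together.

- **(D) Discounted.** Here $0\le\gamma<1$, $G=\emptyset$, and $C=-R$ for a bounded reward $R$.
- **(U) Undiscounted.** Here $\gamma=1$ and $C>0$ outside $G$. Some policy is *proper*, meaning that it reaches $G$ with probability one from every $s\in S$.

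In setting (D), let $V^*(s,b)$ be the infimum of the expected discounted cost over history-dependent policies. Conditioning on the first transition gives the usual Bellman equation [Puterman, 1994, Section 6.2]:

$$V^*(s,b)=\min_a\Big[C(s,a,b)+\gamma\sum_{s'}T(s,a,s')\,V^*(s',b^{s,a,s'})\Big].\tag{1}$$

We call $V^*$ *$L$-Lipschitz* if $|V^*(s,b)-V^*(s,b')|\le L\|b-b'\|$ for all $s,b,b'$. All norms are supremum norms.

### 2.2 BELIEF GRIDS

The grid $P_K$ consists of the beliefs whose entries are multiples of $1/K$. The Freudenthal triangulation [Lovejoy, 1991] divides $\Delta$ into cells with corners in $P_K$. In the coordinates $q(i)=K\sum_{j\ge i}b(\theta_j)$, the corners of a cell arise from one corner by successively adding distinct unit vectors.

Write $b=\sum_g\lambda_g(b)\,g$ for the barycentric representation of $b$ in its cell. Let $X=(S\setminus G)\times P_K$ be the finite set of *grid states*. A table $V:X\to\mathbb R$ has the interpolant $\widehat V(s,b)=\sum_g\lambda_g(b)V(s,g)$, which is zero on goals.

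For $x=(s,g)$ and $y=(s',g')$ in $X$, put $C(x,a)=C(s,a,g)$ and

$$p_a(x,y)=\gamma\,T(s,a,s')\,\lambda_{g'}(g^{s,a,s'}).$$

These weights are nonnegative, and $\sum_y p_a(x,y)\le\gamma$. We call $y$ a *successor* of $(x,a)$ if $p_a(x,y)>0$. Both algorithms use the backup

$$FV(x)=\min_a Q_V(x,a),\qquad Q_V(x,a)=C(x,a)+\sum_{y}p_a(x,y)V(y).$$

Thus $FV(x)$ is the right side of (1) at $x$, with $\widehat V$ in place of $V^*$. For any constant $\varepsilon\ge0$,

$$V\le V'+\varepsilon\quad\Longrightarrow\quad FV\le FV'+\varepsilon.\tag{2}$$

## 3 PROPERTIES OF OAMDPS AND THEIR GRIDS

### 3.1 LIPSCHITZ VALUES

The error bound assumes that $V^*$ is Lipschitz. MBZ give a sufficient condition in their Proposition 2. Nothing below depends on it, but it too has a short proof.

**Proposition 1.** *In setting (D), suppose that costs are $L_r$-Lipschitz and updates are $L_p$-Lipschitz in the belief, with $\gamma L_p<1$. Then $V^*$ is $L_r/(1-\gamma L_p)$-Lipschitz.*

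*Proof.* Fix $s$ and a policy, viewed as a function of past states and actions. The law of the state-action trajectory does not depend on the initial belief. Along any trajectory, beliefs started at $b$ and $b'$ are within $L_p^t\|b-b'\|$ at time $t$. The two discounted costs therefore differ by at most $\sum_t\gamma^tL_rL_p^t\|b-b'\|$. Take expectations and then the infimum over policies. □

### 3.2 SIZE OF THE CELLS

We need only one geometric fact.

**Lemma 1.** *If $\lambda_g(b)>0$, then $\|b-g\|\le1/K$.*

*Proof.* In the coordinates $q$, two corners $g,g'$ of a cell differ by $\pm z$ for a 0–1 vector $z$. Setting $z(|\Theta|+1)=0$, we get $K|g(\theta_i)-g'(\theta_i)|=|z(i)-z(i+1)|\le1$. The belief $b$ is an average of the corners $g'$. □

### 3.3 COMPARISON

The next lemma yields all the convergence statements.

**Lemma 2.** *In either setting, let $U,W$ be tables with $U\le FU$, and let $Y\subseteq X$. Suppose that each $x\in Y$ has an action $a$ with $Q_W(x,a)\le W(x)$ and with all successors in $Y$. Then $U\le W$ on $Y$.*

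*In particular, $U\le FU$ and $FW\le W$ imply $U\le W$.*

*Proof.* Suppose that $m=\max_Y(U-W)>0$. Among the maximizers, choose $x$ with the least $W(x)$, and let $a$ be its action. Then

$$m\le Q_U(x,a)-Q_W(x,a)=\sum_y p_a(x,y)\,(U-W)(y)\le\gamma m.$$

In setting (D) this is impossible. In setting (U) it forces the weights to sum to one and every successor $y$ to be a maximizer, so that $W(y)\ge W(x)$. Then $Q_W(x,a)\ge C(x,a)+W(x)>W(x)$, a contradiction. □

## 4 APPROXIMATION ALGORITHMS

### 4.1 GRID-BASED VALUE ITERATION

Grid-VI computes $V_{k+1}=FV_k$ from an arbitrary table $V_0$.

**Theoretical Guarantees**

We begin with convergence, which covers Propositions 4 and 6 of MBZ.

**Proposition 2.** *In both settings, $F$ has a unique fixpoint $V_K^*$, and Grid-VI converges to it. Hence the interpolants $\widehat V_k$ converge uniformly to $\widehat V_K^*$.*

*Proof.* We first check that the iterates are bounded. Let $c=\max_{X\times A}|C|$. In setting (D), induction gives $\|V_k\|\le\|V_0\|+c/(1-\gamma)$. In setting (U), $G$ is reachable from every state of the finite set $S$. The expected time $N(s)$ to reach it under uniformly random actions is therefore finite, and induction gives

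$$-\|V_0\|\le V_k(s,g)\le\|V_0\|+cN(s).$$

The lower bound uses $C>0$. For the upper bound, replace the minimum over actions by the average, and use $N(s)=1+|A|^{-1}\sum_{a,s'}T(s,a,s')N(s')$.

Now let $U=\limsup V_k$ and $W=\liminf V_k$, pointwise. Fix $\varepsilon>0$. Since $X$ is finite, $W-\varepsilon\le V_k\le U+\varepsilon$ for all large $k$. By (2),

$$FW-\varepsilon\le V_{k+1}\le FU+\varepsilon.$$

Hence $FW\le W\le U\le FU$. Lemma 2 gives $U\le W$, so the iterates converge and their limit is a fixpoint. Applying Lemma 2 to two fixpoints, in both orders, proves uniqueness. □

Next is the error bound, Proposition 5 of MBZ.

**Proposition 3.** *In setting (D), if $V^*$ is $L$-Lipschitz, then*

$$\sup_{s\in S,\ b\in\Delta}\big|\widehat V_K^*(s,b)-V^*(s,b)\big|\le\frac{L}{(1-\gamma)K}.$$

*Proof.* Let $e$ be the left side, and let $m=\max_X|V_K^*-V^*|$. The value $\widehat V_K^*(s,b)$ is an average of corner values $V_K^*(s,g)$. Each is within $m$ of $V^*(s,g)$, and so, by Lemma 1, within $m+L/K$ of $V^*(s,b)$. Thus

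$$e\le m+L/K<\infty.$$

At a grid state, $V^*$ and $V_K^*$ are both given by the right side of (1), with continuation values $V^*$ and $\widehat V_K^*$ respectively. For each action the two brackets differ by at most $\gamma e$, and so do their minima. Thus

$$m\le\gamma e.$$

Together these give $(1-\gamma)e\le L/K$. □

**Relationship to Earlier Proofs.** The classical undiscounted proof [Bertsekas and Tsitsiklis, 1991, 1996] characterizes proper policies, constructs a fixpoint by policy iteration, and traps the iterates using a problem with perturbed costs. Proposition 2 needs none of these steps, and it covers the discounted case by the same argument. The classical theorem also allows costs of both signs, which MBZ do not need.

### 4.2 GRID-BASED REAL-TIME DYNAMIC PROGRAMMING

Consider setting (U). Grid-RTDP starts from a table $h$ and runs trials indefinitely. A trial draws $s\sim d_0$ and $g\sim\lambda(b_0)$, where $d_0$ is the initial state distribution and $b_0$ the initial belief. The grid states that can be drawn in this way are the *start states*. Until $s\in G$, the trial repeats three steps at $x=(s,g)$:

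1. Choose $a$ minimizing $Q_V(x,a)$, breaking ties arbitrarily.
2. Back up $x$, that is, set $V(x)\leftarrow Q_V(x,a)$.
3. Draw $s'\sim T(s,a,\cdot)$ and $g'\sim\lambda(g^{s,a,s'})$, and move to $(s',g')$.

The table $h$ is *admissible* if $h\le V_K^*$. An action $a$ is *optimal* at $x$ if $Q_{V_K^*}(x,a)=V_K^*(x)$, and a stationary grid policy is optimal if it uses only such actions. Appendix A checks that this agrees with the usual meaning.

**Theoretical Guarantees**

Lemma 2 also gives Proposition 7 of MBZ.

**Proposition 4.** *Let $h$ be admissible. With probability one, every trial ends, and there is an optimal grid policy such that the values converge to $V_K^*$ at every grid state it can reach from a start state.*

*Proof.* Generate the run from independent i.i.d. sequences: one for the initial draws, and one for the outcomes of each pair $(x,a)$. With probability one, each sequence contains each of its possible outcomes infinitely often. Fix such a run.

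Let $V_k$ be the table after $k$ backups, and let $W=\liminf V_k$. Positivity of costs and (2) give, by induction,

$$-\|h\|\le V_k\le V_K^*.$$

Let $Y$ be the set of grid states backed up infinitely often. Call an action *persistent* at $x$ if it is chosen there infinitely often. All successors of a persistent action lie in $Y$.

Let $x\in Y$. Its value changes only when $x$ is backed up, so $V_{k+1}(x)\to W(x)$ along some sequence of backups of $x$. Since $A$ is finite, we may assume that these backups all use one action $a$, which is then persistent. Taking lower limits along this sequence in

$$V_{k+1}(x)=Q_{V_k}(x,a)\tag{3}$$

gives $W(x)\ge Q_W(x,a)$. Lemma 2 with $U=V_K^*$ now gives $V_K^*\le W$ on $Y$. Hence $V_k\to V_K^*$ on $Y$. Passing to the limit in (3) for any persistent action shows that it is optimal.

Suppose that some trial never ends. Then $Y\ne\emptyset$, and no persistent action has a goal outcome. Take $x\in Y$ with the least $V_K^*(x)$, and a persistent action $a$ at $x$. Its weights sum to one and its successors lie in $Y$, so $V_K^*(x)\ge C(x,a)+V_K^*(x)$, a contradiction.

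There are therefore infinitely many trials, and $Y$ contains every start state. Choose persistent actions on $Y$ and optimal actions elsewhere. This policy is optimal, and from a start state it stays in $Y$ until it reaches a goal. □

**Relevant States.** MBZ do not define "relevant states." Proposition 4 reads the term as the states reached by one optimal policy. One could instead ask for the states reached by all optimal policies. Appendix A proves that version when $h\le Fh$, which holds for both heuristics of MBZ, and shows that it is false under admissibility alone.

## 5 RELATED WORK

The guarantees reproved here are due to Miura et al. [2024]. The estimate behind Proposition 3 is the one they use, and it goes back at least to Gordon [1995] and Tsitsiklis and Van Roy [1996]. Li and Bertsekas [2025] prove a bound of this kind for general aggregation schemes, using monotonicity and contraction. The constant in Proposition 1 parallels that of Rachelson and Lagoudakis [2010], and comparing two trajectories under the same controls is standard in optimal control.

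The ingredients of the convergence proofs also have precedents. Comparing upper and lower limits is the method of Barles and Souganidis [1991] for monotone numerical schemes. Choosing an extremal point among the maximizers of a difference appears in uniqueness proofs for infinity harmonic functions [Le Gruyer, 2007, Armstrong and Smart, 2010]. Restricting attention to the states visited infinitely often is due to Barto et al. [1995]. They then invoke convergence of asynchronous dynamic programming, which is the step that Lemma 2 replaces. The contribution here is to combine these devices so that one lemma serves both settings and both algorithms.

Other routes to convergence without contraction include the polyhedral approach of Guillot and Stauffer [2017] and the stability framework of Peng et al. [2026]. Both develop general theory that the present problem does not require.

## 6 CONCLUSION

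The convergence of Grid-VI and Grid-RTDP follows from one comparison lemma on the finite grid. The discounted error bound additionally uses only the Bellman equation and the size of the cells. No fixpoint theorem or earlier convergence theorem for dynamic programming is needed.

## References

S. N. Armstrong and C. K. Smart. An easy proof of Jensen's theorem on the uniqueness of infinity harmonic functions. *Calculus of Variations and Partial Differential Equations*, 37:381–384, 2010.

G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis*, 4:271–283, 1991.

A. G. Barto, S. J. Bradtke, and S. P. Singh. Learning to act using real-time dynamic programming. *Artificial Intelligence*, 72:81–138, 1995.

D. P. Bertsekas and J. N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 16:580–595, 1991.

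D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

G. J. Gordon. Stable function approximation in dynamic programming. In *ICML*, pages 261–268, 1995.

M. Guillot and G. Stauffer. The stochastic shortest path problem: A polyhedral combinatorics perspective. arXiv:1702.03186, 2017.

E. Le Gruyer. On absolutely minimizing Lipschitz extensions and PDE $\Delta_\infty(u)=0$. *NoDEA*, 14:29–55, 2007.

Y. Li and D. Bertsekas. An error bound for aggregation in approximate dynamic programming. arXiv:2507.01324, 2025. Revised 2026.

W. S. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 39:162–175, 1991.

S. Miura and S. Zilberstein. A unifying framework for observer-aware planning and its complexity. In *UAI*, pages 610–620, 2021.

S. Miura, O. Buffet, and S. Zilberstein. Approximation algorithms for observer aware MDPs. In *UAI*, PMLR 244:2598–2611, 2024.

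C. Peng, J. Stachurski, and J. Yang. Dynamic programming without contractivity. arXiv:2606.12777, 2026.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

E. Rachelson and M. Lagoudakis. On the locality of action domination in sequential decision making. In *ISAIM*, 2010.

J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22:59–94, 1996.

## A OPTIMAL POLICIES AND RELEVANT STATES

This appendix concerns the interpretation of Proposition 4. The proofs above do not use it.

**Optimal policies.** Consider the shortest path problem on $X$ with costs $C$ and transitions $p_a$, where the missing probability goes to a goal. By backward induction, $F^k0$ is the least expected cost of the first $k$ steps. Since $F^k0\to V_K^*$, we have $V_K^*\ge0$, and no policy costs less than $V_K^*$.

For a policy that uses only optimal actions, unrolling $V_K^*(x)=Q_{V_K^*}(x,a)$ bounds its cost by $V_K^*$ over every finite horizon, and hence in total. Taking any other action at $x$ leads to a total cost of at least $Q_{V_K^*}(x,a)>V_K^*(x)$. So the two meanings of optimality agree.

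**All optimal policies.** A consistent heuristic gives the stronger form of convergence.

**Proposition 5.** *If $h$ is admissible and $h\le Fh$, then with probability one the values converge to $V_K^*$ at every grid state reachable from a start state by optimal actions.*

*Proof.* If $V_k\le FV_k$, then $V_k\le V_{k+1}\le FV_k\le FV_{k+1}$. The tables therefore increase to a limit $W$ with $W\le FW$ and $W\le V_K^*$. By Proposition 4, $W=V_K^*$ at the start states. If $W(x)=V_K^*(x)$ and $a$ is optimal at $x$, then

$$V_K^*(x)=W(x)\le Q_W(x,a)\le Q_{V_K^*}(x,a)=V_K^*(x).$$

Equality forces $W=V_K^*$ at every successor of $(x,a)$. Induction along paths completes the proof. □

The heuristics of MBZ are $0$ and $w_dV_d^*(s)$, where $V_d^*$ is the optimal value for a belief-independent cost $C_d$ with $w_dC_d\le C$. The first satisfies $h\le Fh$ because $C>0$. The second does so by the Bellman equation for $V_d^*$.

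**Example.** Admissibility alone does not suffice in Proposition 5. Take one type, unit costs, and non-goal states $x,y,z$, with start state $x$. At $x$, action $a$ reaches the goal with probability $1/3$ and otherwise stays at $x$. Action $a'$ leads to $y$, from which the path $y\to z\to G$ is forced. The optimal values are $(3,2,1)$, and both actions are optimal at $x$.

Start from the admissible table $h=(0,2,0)$. Whenever $V(x)<3$ and $V(y)=2$,

$$Q_V(x,a)=1+\tfrac23V(x)<3=Q_V(x,a').$$

By induction, $a'$ is never chosen. The value at $z$ therefore stays at $0$, although an optimal policy reaches $z$ and $V_K^*(z)=1$.
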